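\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lm}[1]{\mathcal{L}^{\max}_{#1}}
\allowdisplaybreaks

\begin{document}
\title{Guarantees of Maximal $\alpha$-Leakage Against Arbitrary Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximal $\alpha$-leakage is known to be robust to side information that is conditionally independent of the released data given the original data. We remove this assumption for finite alphabets and $1<\alpha\le\infty$. Suppose that the release has maximal $\alpha$-leakage at most $L$ and that, given the original data, the side information has maximal $\alpha$-leakage at most $\varepsilon$ about the release. We prove that a randomized function of the data whose Arimoto entropy given the side information is $h$ retains entropy at least $(h-L-\varepsilon)/2$ after the release. A companion bound reduces to the known robustness theorem at $\varepsilon=0$. For every $\varepsilon>0$, the factor $1/2$ is optimal in the worst case over mechanisms. We determine this worst case up to an additive $o(1)$ as $h\to\infty$, also when $\varepsilon$ is measured at any other order greater than one.
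\end{abstract}

\section{Introduction}

An adversary may know something not only about the data that a privacy mechanism protects, but also about the random choices that the mechanism makes. Power traces, for example, carry information about keys and intermediate values \cite{Kocher}. It is therefore important to know which part of the guarantee of a leakage measure survives when the randomness of the mechanism is not perfectly private.

Let $X$, $Y$ and $Z$ denote the original data, the released data and the side information. Issa \emph{et al.} introduced maximal leakage and its conditional form \cite{IWK}. Liao \emph{et al.} extended these to maximal $\alpha$-leakage \cite{Tunable,LSKC} and proved \cite[Thm.~3]{LSKC} that
\begin{equation}\label{eq:old}
\Lm{\alpha}(X\to Y|Z)\le\Lm{\alpha}(X\to Y)
\end{equation}
whenever $Z-X-Y$ is a Markov chain. Gilani \emph{et al.} generalized \eqref{eq:old} to a two-parameter family of measures and proved the composition rule conjectured in \cite{LSKC}; see \cite[Thms.~4 and~5]{Gilani}. Their robustness theorem needs the same Markov chain, as does the corresponding property of pointwise maximal leakage \cite{PML}. The leakage chain rule for min-entropy \cite{DORS} allows any $Z$, but it charges the whole length of $Y$, however little $Y$ leaks about $X$.

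In this work, $Z$ is arbitrary. We quantify the failure of the Markov chain by $\varepsilon=\Lm{\alpha}(Y\to Z|X)$. For finite alphabets and $\alpha\in(1,\infty]$, Theorem~\ref{thm:main} bounds the adversary's gain after the release in terms of its gain before the release, $\Lm{\alpha}(X\to Y)$ and $\varepsilon$. The bound involves no alphabet sizes, and its case $\varepsilon=0$ is \eqref{eq:old}. Theorem~\ref{thm:tight} shows that, in the worst case over mechanisms, the bound is tight up to a factor depending only on $\alpha$. Theorem~\ref{thm:exact} gives the exact worst case, including the constant, as the entropy of the secret grows. It shows that any fixed $\varepsilon>0$ can cost half of this entropy and, up to an additive constant, no more. Theorem~\ref{thm:comp} shows that adaptive releases incur the halving only once.

The closest technique is the change of measure by H\"older's inequality of Esposito \emph{et al.} \cite{EGI}. At $\alpha=\infty$, the weakest of our bounds, \eqref{eq:half}, can also be derived from their $\chi^2$ bound, applied conditionally on $X$, together with \eqref{eq:old}. To our knowledge, the bounds for finite $\alpha$ and the results on optimality are new. Our constructions borrow from \cite{IWK,LSKC} the device of making a secret unguessable outside a chosen event.

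\section{Preliminaries}

All alphabets are finite and logarithms are natural. For orders $\alpha,\beta\in(1,\infty]$ we write
\[
s=1-1/\alpha,\qquad t=1-1/\beta .
\]
For a distribution $Q$, let $\|f\|_{\alpha,Q}=(\sum_yQ(y)|f(y)|^\alpha)^{1/\alpha}$. At $\alpha=\infty$ this is the maximum of $|f|$ on $\supp Q$.

\begin{definition}
The R\'enyi divergence of $P\ll Q$, and the Sibson mutual information (MI) of a channel $K(z|y)$ with input distribution $T$, are given by
\begin{align*}
e^{sD_\alpha(P\|Q)}&=\|P/Q\|_{\alpha,Q},\\
e^{sI^{\mathrm S}_\alpha(T,K)}&=\sum_z\|K(z|\cdot)\|_{\alpha,T}.
\end{align*}
\end{definition}

Both quantities are nonnegative, are nondecreasing in $\alpha$, and satisfy data processing. Sibson MI is at least Shannon MI \cite{vEH,Verdu}. The capacity of order $\alpha$ satisfies \cite{Csiszar,vEH}
\begin{equation}\label{eq:radius}
C_\alpha(K)\triangleq\max_TI^{\mathrm S}_\alpha(T,K)=\min_R\max_yD_\alpha(K(\cdot|y)\|R).
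\end{equation}
We call a minimizing $R$ a \emph{center} of order $\alpha$.

\begin{definition}
The optimal gain in guessing $U$ from $Z$ is
\begin{align*}
V_\alpha(U|Z)&=\max_{\pi}\E[\pi(U|Z)^s]\\
&=\sum_z\Big(\sum_uP_{UZ}(u,z)^\alpha\Big)^{1/\alpha}=e^{-sH_\alpha(U|Z)},
\end{align*}
where $\pi$ ranges over conditional distributions and $H_\alpha$ is Arimoto conditional entropy. Conditional maximal $\alpha$-leakage \cite{LSKC} is
\[
\Lm{\alpha}(X\to Y|Z)=\sup_{U}\,[H_\alpha(U|Z)-H_\alpha(U|Y,Z)],
\]
with the supremum over $U-(X,Z)-Y$. A constant $Z$ gives $\Lm{\alpha}(X\to Y)$.
\end{definition}

By \cite[Thm.~2]{LSKC},
\begin{equation}\label{eq:formula}
\Lm{\alpha}(X\to Y|Z)=\max_{z\in\supp Z}C_\alpha(P_{Y|X,Z=z}),
\end{equation}
where the inputs of each channel are restricted to $\supp P_{X|Z=z}$.

\section{Measuring Side Information About the Mechanism}

By \eqref{eq:formula}, $\Lm{\beta}(Y\to Z|X)$ vanishes exactly when $Z-X-Y$ holds. It measures what $Z$ reveals about the release to someone who already knows the data. If $Y$ is computed from $X$ and a random seed, this quantity is at most the conditional leakage from the seed to $Z$ given $X$, by data processing.

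\begin{definition}\label{def:adm}
Fix $\alpha,\beta\in(1,\infty]$ and $L,\varepsilon\ge0$. A system $(U,X,Y,Z)$ is \emph{admissible} if $U-(X,Z)-Y$ holds and
\[
\Lm{\alpha}(X\to Y)\le L,\qquad \Lm{\beta}(Y\to Z|X)\le\varepsilon .
\]
For $v\in(0,1]$, the \emph{worst-case gain} $G(v)$ is the supremum of $V_\alpha(U|Y,Z)$ over admissible systems, on any finite alphabets, with $V_\alpha(U|Z)\le v$. We write
\[
A=e^{sL},\qquad B=e^{t\varepsilon}.
\]
\end{definition}

In this notation, \eqref{eq:old} says that $G(v)\le Av$ when $\varepsilon=0$. At order one, the chain rule gives $I(X;Y|Z)\le I(X;Y)+I(Y;Z|X)$, which suggests adding $\varepsilon$ to the right side of \eqref{eq:old}. The next proposition rules out any such extension at higher orders.

\begin{proposition}\label{prop:collapse}
Fix $P_{XY}$, $\alpha,\beta\in(1,\infty]$ and $\varepsilon>0$. Let $\xi$ be the size of a largest matching in the bipartite graph $\supp P_{XY}$. The maximum of $\Lm{\alpha}(X\to Y|Z)$ over all $Z$ with $\Lm{\beta}(Y\to Z|X)\le\varepsilon$ is $\log\xi$.
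\end{proposition}
\begin{proof}
Fix a largest matching. If $(X,Y)$ belongs to it, let $Z=1$ with probability $\delta=\min\{1,e^\varepsilon-1\}$. In all other cases let $Z=0$. Then $\Lm{\infty}(Y\to Z|X)\le\log(1+\delta)\le\varepsilon$. Given $Z=1$, the channel from $X$ to $Y$ is noiseless with $\xi$ inputs, so its capacity is $\log\xi$.

Conversely, by K\H{o}nig's theorem the graph has a vertex cover $\mathcal X_0\cup\mathcal Y_0$ of size $\xi$. For every $z$ we then have $\sum_y\max_xP(y|x,z)\le|\mathcal Y_0|+|\mathcal X_0|$, and $C_\alpha\le C_\infty$ completes the proof.
\end{proof}

Taking $X$ and $Y$ independent on large alphabets shows that, for $\varepsilon>0$, no function of $(L,\varepsilon)$ bounds $\Lm{\alpha}(X\to Y|Z)$. An alphabet-free guarantee must therefore be nonlinear in $V_\alpha(U|Z)$. The function $G$ is the best such guarantee.

\section{Main Results}

We first measure both leakages at the same order.

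\begin{theorem}\label{thm:main}
Let $\beta=\alpha\in(1,\infty]$. Every admissible system satisfies
\begin{equation}\label{eq:half}
H_\alpha(U|Y,Z)\ge\tfrac12\big(H_\alpha(U|Z)-L-\varepsilon\big).
\end{equation}
More precisely, $g=V_\alpha(U|Y,Z)$ and $v=V_\alpha(U|Z)$ satisfy
\begin{align}
g&\le Av+4\sqrt{Av(B-1)/s},\label{eq:stable}\\
g^2&\le v\,(g+AB-1),\label{eq:quad}\\
g^2&\le Av\,(g+B-1)\qquad\text{if }\alpha=\infty.\label{eq:quadinf}
\end{align}
\end{theorem}

At $\varepsilon=0$, \eqref{eq:stable} reads $g\le Av$ for every $U$, which is \eqref{eq:old}. For $\varepsilon>0$, it shows that nearly the same conclusion holds for all secrets with $Av$ much larger than $(B-1)/s$.

We use the following notation in all proofs. For $x\in\supp X$, let $W_x=P_{Y|X=x}$, and let $K_x(z|y)=P(z|x,y)$ for $y\in\supp W_x$. Let $Q$ be a center of order $\alpha$ of $P_{Y|X}$, and put $w_x=W_x/Q$. Thus $\|w_x\|_{\alpha,Q}\le A$. For $(x,z)$ of positive probability and $\gamma\in(1,\infty]$, define
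\begin{equation}\label{eq:lambda}
\lambda_\gamma(x,z)=\Big\|\frac{P_{Y|x,z}}{Q}\Big\|_{\gamma,Q}
=\frac{\|w_xK_x(z|\cdot)\|_{\gamma,Q}}{P(z|x)}\ge1 .
\end{equation}
Functions of $(x,z)$ are treated as random variables by evaluating them at $(X,Z)$.

\begin{lemma}\label{lem:holder}
Let $U-(X,Z)-Y$ hold, and let $g=V_\alpha(U|Y,Z)$ and $v=V_\alpha(U|Z)$. There are functions $\theta\in[0,1]$ and $\psi\ge0$ of $(x,z)$, with $\E\theta=g$ and $\E\psi\le v$, such that for all $\gamma\in(1,\alpha]$ and $c=1-1/\gamma$,
\begin{align}
\theta&\le\lambda_\gamma\,\psi^{c/s},\label{eq:point}\\
g^{s+c}&\le v^{c}\,\big(\E[\theta^{c/s}\lambda_\gamma]\big)^{s}.\label{eq:key}
\end{align}
The same holds if, in the first expression of \eqref{eq:lambda}, $Q$ is replaced by distributions $Q_z$ with $P_{Y|x,z}\ll Q_z$.
\end{lemma}
\begin{proof}
We prove the general version. Let $\pi(u|y,z)$ attain $g$, and let $\bar\pi(u|z)=\sum_yQ_z(y)\pi(u|y,z)$. Set
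\[
\theta=\E[\pi(U|Y,Z)^s|X,Z],\quad \psi=\E[\bar\pi(U|Z)^s|X,Z].
\]
Since $\bar\pi$ is a strategy that uses only $Z$, we have $\E\psi\le v$. H\"older's inequality and $\pi^{s/c}\le\pi$ give
\[
\sum_yP(y|x,z)\pi(u|y,z)^s\le\lambda_\gamma(x,z)\,\bar\pi(u|z)^c .
\]
Average over $P(u|x,z)$. The Markov chain turns the left side into $\theta$, and Jensen's inequality on the right gives \eqref{eq:point}. Multiplying \eqref{eq:point} by $\theta^{c/s}$ yields
\[
\theta\le(\theta^{c/s}\lambda_\gamma)^{\frac{s}{s+c}}\,\psi^{\frac{c}{s+c}} .
\]
Taking expectations and applying H\"older's inequality gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $g\le1$, \eqref{eq:quad} implies $g^2\le ABv$, which is \eqref{eq:half}. If $g\le Av$, then \eqref{eq:stable} and \eqref{eq:quadinf} are immediate, and \eqref{eq:quad} follows from $Ag\le g+A-1$. We may therefore assume that $\kappa\triangleq g^2/(Av)>g$.

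\emph{Step 1: a tilted input.} For $\alpha<\infty$, let $T_x$ be the distribution proportional to $Qw_x^\alpha$. For $\alpha=\infty$, let $T_x=W_x$. In both cases $T_x\ll W_x$. Define
\[
\Lambda(x,z)=\|K_x(z|\cdot)\|_{\alpha,T_x}/P(z|x).
\]
By \eqref{eq:lambda}, $1\le\lambda_\alpha\le A\Lambda$. Also $\E\Lambda\ge1$, because $\sum_z\|K_x(z|\cdot)\|_{1,T_x}=1$.

For $\rho\in(0,1)$ and $a,b\ge0$, let
\[
M_\rho(a,b)=\big(\rho a^\alpha+(1-\rho)b^\alpha\big)^{1/\alpha},
\]
read as $\max\{a,b\}$ at $\alpha=\infty$. We apply the input distribution $\rho T_x+(1-\rho)W_x$ to $K_x$. Since $\|K_x(z|\cdot)\|_{\alpha,W_x}\ge P(z|x)$,
\begin{align*}
B&\ge\sum_z\|K_x(z|\cdot)\|_{\alpha,\rho T_x+(1-\rho)W_x}\\
&\ge\sum_zP(z|x)\,M_\rho(\Lambda(x,z),1).
\end{align*}
Hence $\E M_\rho(\Lambda,1)\le B$.

\emph{Step 2: reduction to two outputs.} Put $k=\E[\theta\Lambda]$ and $j=\E[(1-\theta)\Lambda]$, and define
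\[
F(a,b)=M_\rho(a,g)+M_\rho(b,1-g).
\]
By homogeneity,
\[
M_\rho(\Lambda,1)=M_\rho(\theta\Lambda,\theta)+M_\rho((1-\theta)\Lambda,1-\theta).
\]
Since $M_\rho$ is convex, Step 1 gives $F(k,j)\le B$. Moreover, $F(g,1-g)=1\le B$. Thus both $(k,j)$ and $(g,1-g)$ lie in the convex set
\[
\{(a,b):F(a,b)\le B,\ a+b\ge1,\ b\ge(1-g)/A\}.
\]
Inequality \eqref{eq:key} with $\gamma=\alpha$ gives $g^2\le v\E[\theta\lambda_\alpha]\le Avk$, so $k\ge\kappa$. Every $a\in[g,\kappa]$ is therefore the first coordinate of a point on the segment joining these two points. As $F$ is nondecreasing,
\begin{equation}\label{eq:binary}
F\big(a,\max\{1-a,(1-g)/A\}\big)\le B,\quad a\in[g,\kappa].
\end{equation}

\emph{Step 3: explicit bounds.} Take $a=\kappa$. For $\alpha<\infty$, letting $\rho\to1$ gives $\kappa+(1-g)/A\le B$, which is \eqref{eq:quad}. For $\alpha=\infty$ we obtain $\kappa+1-g\le B$, which is \eqref{eq:quadinf} and implies \eqref{eq:quad}. In both cases $\kappa\le B$.

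Now take $a=\min\{\kappa,1\}$ and $\rho=1/2$. By \eqref{eq:binary}, the binary channel with rows $(a,1-a)$ and $(g,1-g)$ has Sibson MI at most $\varepsilon$ under a uniform input. The same is then true of its Shannon MI. The first output has probability $(a+g)/2$, and given this output the first input has probability $a/(a+g)$. Pinsker's inequality for this posterior gives
\[
\varepsilon\ge\frac{(a-g)^2}{4(a+g)}\ge\frac{(a-g)^2}{8a}.
\]
Using $\kappa\le B$ and $\varepsilon\le(B-1)/s$, we conclude that
\begin{align*}
\frac{g-Av}{\sqrt{Av}}=\frac{\kappa-g}{\sqrt\kappa}
&\le\sqrt{\kappa-a}+\frac{a-g}{\sqrt a}\\
&\le\sqrt{B-1}+\sqrt{8\varepsilon}\le4\sqrt{\frac{B-1}{s}}.
\end{align*}
This is \eqref{eq:stable}.
\end{proof}

The following example shows where the factor $1/2$ comes from.

\begin{example}
Let $U=X=(J,D)$ be uniform on $\mathbb Z_N\times\{1,\dots,d\}$. Release the one-time pad $Y=J+S$, where $S$ is an independent uniform key, so that $L=0$. Independently, with probability $p$, let $Z=(D,S)$, and otherwise let $Z$ be an erasure. Given $X$, the channel from $Y$ to $Z$ is an erasure channel, and its capacity $\varepsilon$ of order $\alpha$ satisfies $e^{s\varepsilon}=1-p+pN^s$. As $d\to\infty$, we have $v\to pN^{-s}$ and $g\to p$. Now fix any $\varepsilon>0$ and let $N$ grow, so that $p$ is of order $N^{-s}$. The release lowers the entropy from $2\log N+O(1)$ to $\log N+O(1)$.
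\end{example}

The next theorem shows that Theorem~\ref{thm:main} has the right order for all parameter values.

\begin{theorem}\label{thm:tight}
Let $\beta=\alpha\in(1,\infty]$.
\begin{itemize}
\item[(i)] For all $L,\varepsilon\ge0$ and $v\in(0,1]$,
\[
\Phi/4\le G(v)\le4\Phi/\sqrt s,
\]
where $\Phi=\min\{1,\,Av+\sqrt{Av(B-1)}\}$.
\item[(ii)] Let $e^L\ge1$ be rational, let $N\ge e^L$ be an integer, and let $p\in(0,1]$. Define $\varepsilon$ by $B=1-p+pN^s/A$. There are admissible systems with $(g,v)\to(p,pN^{-s})$. This limit gives equality in \eqref{eq:quadinf} if $\alpha=\infty$, and in \eqref{eq:quad} if $L=0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:tight}. We next determine $G(v)$ exactly in the limit $v\to0$, for every pair of orders. For $r\in(0,1)$ and $k,j\ge0$, let
\[
\nu_r(k,j)=\big(k^\beta r^{1-\beta}+j^\beta(1-r)^{1-\beta}\big)^{1/\beta},
\]
read as $\max\{k/r,\,j/(1-r)\}$ at $\beta=\infty$. By H\"older's inequality, $\inf_r\nu_r(k,j)=k+j$. For $0<r\le r^*\triangleq1-e^{-\varepsilon}$ we have $\nu_r(0,1)\le B$, so we may define
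\begin{align*}
\varphi_0(r)&=\max\{k\ge0:\nu_r(k,1)\le B\},\\
\varphi_1(r)&=\max\{k\ge0:\nu_r(k,(1-k)_+)\le B\}.
\end{align*}
Note that $\varphi_0\le\varphi_1$, $\varphi_0\le B-1$ and $\varphi_1(r)\ge r$.

\begin{theorem}\label{thm:exact}
Fix $\alpha,\beta\in(1,\infty]$, $L\ge0$ and $\varepsilon>0$, and let $v\to0$.
\begin{itemize}
\item[(a)] If $\beta<\alpha$, or $L=0$, or $\alpha=\beta=\infty$, then
\[
G(v)\sim(Av)^{\frac{t}{s+t}}(B-1)^{\frac{s}{s+t}}.
\]
\item[(b)] If $\alpha=\beta<\infty$ and $L>0$, then $G(v)\sim\sqrt{\Gamma v}$, where
\[
\Gamma^\alpha=\sup_{0<r\le r^*}\big[\varphi_0(r)^\alpha+(A^\alpha-1)\varphi_1(r)^\alpha\big].
\]
\item[(c)] If $\beta>\alpha$ and $L>0$, then $G(v)\sim\sqrt{\Gamma v}$, where
\[
\Gamma=(A^\alpha-1)^{\frac1\alpha}\sup_{0<r\le r^*}\min\{\varphi_1(r),\varphi_1(r)^{\frac st}\}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. In terms of entropy, as $h\to\infty$ the infimum of $H_\alpha(U|Y,Z)$ over admissible systems with $H_\alpha(U|Z)\ge h$ is
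\[
\frac{t(h-L)-\log(B-1)}{s+t}+o(1)
\]
in case (a), and $h/2-(\log\Gamma)/(2s)+o(1)$ in cases (b) and (c). Controlling the side information at an order below $\alpha$ thus preserves less than half of the entropy. An order above $\alpha$ preserves more than half only if $L=0$.

All lower bounds on $G$ are proved with $U$ a deterministic function of $X$. They therefore also hold in the narrower model $U-X-(Y,Z)$ discussed in \cite{LSKC}.

\begin{example}
In case (b), we have $\varphi_0(r)^\alpha=r^{\alpha-1}(B^\alpha-(1-r)^{1-\alpha})$ and $\varphi_1(r)\le Br^s$, with equality if $r\ge e^{-\varepsilon}$. The expression being maximized is thus at most $r^{\alpha-1}((AB)^\alpha-(1-r)^{1-\alpha})$, which increases up to $r=1-1/(AB)$ and then decreases. If $(\alpha-1)L\le\varepsilon$ and $e^{-\varepsilon}+1/(AB)\le1$, it follows that $\Gamma=AB-1$, so \eqref{eq:quad} is asymptotically exact. If instead $(\alpha-1)L\ge\varepsilon\ge\log2$, then $\Gamma=(A^\alpha-1)^{1/\alpha}(e^\varepsilon-1)^s$.
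\end{example}

Finally, suppose that releases $Y_i$ and observations $Z_i$ alternate, and that each may depend on $X$ and on the whole past.

\begin{theorem}\label{thm:comp}
Let $\alpha\in(1,\infty]$, let $U-(X,Z^\ell)-Y^\ell$ hold, and put
\begin{align*}
L_i&=\Lm{\alpha}(X\to Y_i|Y^{i-1},Z^{i-1}),\\
\varepsilon_i&=\Lm{\alpha}(Y^i\to Z_i|X,Z^{i-1}).
\end{align*}
Then, with $\Delta=\sum_{i=1}^\ell(L_i+\varepsilon_i)$,
\[
H_\alpha(U|Y^\ell,Z^\ell)\ge\tfrac12\big(H_\alpha(U|Z^\ell)-\Delta\big).
\]
\end{theorem}
\begin{proof}
By \eqref{eq:radius} and \eqref{eq:formula}, choose centers $Q_i(\cdot|y^{i-1},z^{i-1})$ for $L_i$ and $R_i(\cdot|x,z^{i-1})$ for $\varepsilon_i$. On histories of probability zero, choose them arbitrarily. Write $y=y^\ell$ and $z=z^\ell$. Then $Q_z(y)=\prod_iQ_i$ is a distribution in $y$ for each $z$, and $R_x(z)=\prod_iR_i$ is a distribution in $z$ for each $x$. Define $\lambda_\alpha$ using $Q_z$. By Jensen's inequality,
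\[
\E[\lambda_\alpha|X=x]\le\Big(\sum_{y,z}\frac{P(y,z|x)^\alpha}{(Q_z(y)R_x(z))^{\alpha-1}}\Big)^{1/\alpha}\le e^{s\Delta}.
\]
The last step follows by summing over $z_\ell,y_\ell,\dots,z_1,y_1$ in turn. For $\alpha=\infty$, use $P(y,z|x)\le e^\Delta Q_z(y)R_x(z)$ instead. Now \eqref{eq:key} and $\theta\le1$ give $g^2\le e^{s\Delta}v$.
\end{proof}

\section{Concluding Remarks}

Maximal $\alpha$-leakage continues to protect a secret when side information depends on the randomness of the mechanism, provided that this dependence has bounded leakage. The form of the protection changes, however. The bound on the adversary's gain is linear in its prior gain at $\varepsilon=0$, and acquires a square-root term for every $\varepsilon>0$ measured at the same order.

Our optimality results concern the worst case over mechanisms, so a particular mechanism may do better. At a fixed $v$ and for $\beta=\alpha$, Theorem~\ref{thm:tight} determines $G(v)$ in general only within the factor $16/\sqrt s$. An exact nonasymptotic formula for finite $\alpha$ and $L>0$ remains open.

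\appendices
\section{Proof of Theorem~\ref{thm:tight}}\label{app:tight}

All our lower bounds come from one construction.

\begin{lemma}\label{lem:build}
Let $\mu,f_1\in(0,1]$ and $f_0\in[0,1]$ be rational. Let $m\in(0,1]$, with $m=1$ if $\mu=1$. Let $\delta_0,\delta_1\in[0,1]$. If $f_0=0$, require $\delta_0=0$ and set $\delta_0f_0^{-t}=0$. Put
\[
p=(1-m)\delta_0+m\delta_1,\qquad q=(1-\mu)f_0+\mu f_1,
\]
and $N=\lfloor1/q\rfloor$. For every integer $d\ge1$ there is a system, with $U$ a function of $X$, such that for all $r\in(0,1)$,
\begin{align}
\Lm{\alpha}(X\to Y)&\le D_\alpha(\mathrm{Ber}(m)\|\mathrm{Ber}(\mu)),\label{eq:b1}\\
e^{t\Lm{\beta}(Y\to Z|X)}&\le\max_{i\in\{0,1\}}\nu_r(\delta_if_i^{-t},1-\delta_i),\label{eq:b2}\\
V_\alpha(U|Z)&=pN^{-s}+(1-p)(Nd)^{-s},\label{eq:b3}\\
p\le V_\alpha(U|Y,Z)&\le p+d^{-s}.\label{eq:b4}
\end{align}
If $m=1$, the right side of \eqref{eq:b2} can be replaced by $1-p+pf_1^{-t}$.
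\end{lemma}
\begin{proof}
Let $\mathcal Y$ be the disjoint union of $\mathcal Y_0$ and $\mathcal Y_1$, with $|\mathcal Y|=n$ and $|\mathcal Y_1|=\mu n$. Choose $n$ divisible by $N$ and such that $\mu n$ and both $f_i|\mathcal Y_i|$ are integers. Let $\mathcal E$ be the family of subsets of $\mathcal Y$ that contain exactly $f_i|\mathcal Y_i|$ points of $\mathcal Y_i$ for $i=0,1$. Each member has $qn$ points.

Let $\tilde Y$ lie in $\mathcal Y_1$ with probability $m$, and be uniform within each class. Given $\tilde Y=y\in\mathcal Y_i$, with probability $\delta_i$ let $E$ be uniform among the members of $\mathcal E$ that contain $y$. Otherwise let $E=\bot$.

Independently of $(\tilde Y,E)$, let $X=(\sigma,J,D)$ be uniform, where $\sigma$ is a permutation of $\mathcal Y$, $J\in\{1,\dots,N\}$ and $D\in\{1,\dots,d\}$. Set $U=(J,D)$ and $Y=\sigma(\tilde Y)$. If $E=\bot$, set $Z=\bot$. Otherwise set $Z=(D,\Pi)$, where $\Pi$ is uniform among the ordered partitions of $\mathcal Y$ into $N$ equal cells with $\sigma(E)\subseteq\Pi_J$. Such partitions exist because $qn\le n/N$.

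Comparing each $P_{Y|X=x}$ with the uniform distribution in \eqref{eq:radius} gives \eqref{eq:b1}.

For \eqref{eq:b2}, let $R$ spread mass $r$ uniformly on $\mathcal E$ and put mass $1-r$ on $\bot$. A fraction $f_i$ of the members of $\mathcal E$ contain a given $y\in\mathcal Y_i$. Hence
\[
\|P_{E|\tilde Y=y}/R\|_{\beta,R}=\nu_r(\delta_if_i^{-t},1-\delta_i).
\]
Given $X$, the variable $Y$ is a relabeling of $\tilde Y$, and $Z$ is generated from $E$ alone. So \eqref{eq:radius}, \eqref{eq:formula} and data processing give \eqref{eq:b2}. If $m=1$, only the class $i=1$ occurs, and we take the infimum over $r$.

Given $J$, $D$ and any $E\ne\bot$, the law of $\Pi$ is invariant under permutations of $\mathcal Y$, because $\sigma$ is uniform. Thus $\Pi$ is uniform over all ordered partitions into $N$ equal cells, and is independent of $J$. Given any value $Z\ne\bot$, the secret $U$ is therefore uniform on $N$ values. Given $Z=\bot$, it is uniform on $Nd$ values. This proves \eqref{eq:b3}.

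If $Z\ne\bot$, then $(Y,Z)$ determines $U$, since $Y\in\Pi_J$. If $Z=\bot$, then $D$ is uniform and independent of $(J,Y)$. This proves \eqref{eq:b4}.
\end{proof}

For part (ii) of the theorem, apply the lemma with $m=1$, $\mu=e^{-L}$, $f_1=e^L/N$, $\delta_1=p$ and $\delta_0=f_0=0$, and let $d\to\infty$. The limit satisfies $g^2=Av(g+B-1)$, which gives both equalities.

The upper bound in part (i) follows from \eqref{eq:stable}. For the lower bound we may assume $a\triangleq Av\le1$. Otherwise, decrease $L$ until $a=1$, which leaves $\Phi=1$ and does not increase $G$. Let
\[
g_0=\min\big\{1,\max\{a,\sqrt{a(B-1)}\}\big\}.
\]
Then $g_0\ge a$, $g_0\ge\Phi/2$ and $g_0^2/a\le g_0+B-1$.

Fix $0<p<g_0/2$. Apply the lemma with $m=1$, $\delta_1=p$, $\delta_0=f_0=0$, and rational numbers $\mu\in[e^{-L},1]$ and $f_1\in[(a/g_0)^{1/s},1]$. The system is admissible, since $\log(1/\mu)\le L$ and
\[
1+p(f_1^{-s}-1)\le1+g_0(g_0/a-1)\le B .
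\]
As $N\ge1/(2q)$, we have $V_\alpha(U|Z)\le2p(\mu f_1)^s+d^{-s}$. The factor $(\mu f_1)^s$ can be made arbitrarily close to $v/g_0$, so this bound is below $v$ for suitable $\mu$, $f_1$ and $d$. Hence $G(v)\ge p$. Letting $p\to g_0/2$ gives $G(v)\ge\Phi/4$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\subsection{Upper Bounds}

Consider an admissible system with $V_\alpha(U|Z)\le v$, and let $g=V_\alpha(U|Y,Z)$. For $\alpha=\beta=\infty$, \eqref{eq:quadinf} shows that $g\to0$ as $v\to0$, and then gives the claimed bound.

Next let $L=0$ and $\beta\ge\alpha$. Then $W_x=Q$ for all $x$, so \eqref{eq:lambda} gives $\E\lambda_\beta\le B$. Since $\lambda_\beta\ge1$, we obtain $\E[\theta\lambda_\beta]\le B-1+g$. Monotonicity of R\'enyi divergence gives $\lambda_\alpha\le\lambda_\beta^{s/t}$. Hence \eqref{eq:point} with $\gamma=\alpha$ yields $\theta^{1+s/t}\le\psi\,(\theta\lambda_\beta)^{s/t}$. By H\"older's inequality,
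\[
g\le v^{\frac t{s+t}}(B-1+g)^{\frac s{s+t}},
\]
which proves the bound in this case.

In the remaining cases, $\gamma\triangleq\min\{\alpha,\beta\}$ is finite. We extend the definition of $\Gamma$ by setting $\Gamma=e^{tL}(B-1)$ when $\beta<\alpha$.

\begin{lemma}\label{lem:rare}
Consider distributions $W\ll Q$ with $w=W/Q$ and $\|w\|_{\alpha,Q}\le A$, a channel $K$ on $\supp W$ with $C_\beta(K)\le\varepsilon$, and a function $\tau(z)\in[0,1]$. Put
\begin{align*}
p&=\sum_{y,z}W(y)K(z|y)\tau(z),\\
\Omega&=\sum_z\tau(z)\|wK(z|\cdot)\|_{\gamma,Q}.
\end{align*}
Then $\Omega\le AB$. The supremum $\Omega^*(p_0)$ of $\Omega$ over all such data with $p\le p_0$ satisfies $\lim_{p_0\downarrow0}\Omega^*(p_0)\le\Gamma$.
\end{lemma}
\begin{proof}
Let $R$ be a center of order $\beta$ of $K$, and let $r=\sum_z\tau(z)R(z)$. If $r=0$, then $\Omega=0$. Otherwise let $R_\tau=\tau R/r$. For $y\in\supp W$ and $b\in[1,\infty]$, set
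\[
k_b(y)=r\,\|K(\cdot|y)/R\|_{b,R_\tau}.
\]
Then $k_1(y)=\sum_z\tau(z)K(z|y)\le1$ and $\sum_yW(y)k_1(y)=p$. Also $k_1\le k_\gamma\le k_\beta\le Br^t$. Jensen's inequality under $R_\tau$ gives
\begin{equation}\label{eq:omega}
\Omega^\gamma\le\sum_yQ(y)w(y)^\gamma k_\gamma(y)^\gamma .
\end{equation}
In particular, $\Omega\le ABr^t\le AB$.

If $p<1$, then $r<1$, and we can write $R=rR_\tau+(1-r)R'$ with $R'=(1-\tau)R/(1-r)$. The $\beta$-norm of $K(\cdot|y)/R$ under $R'$ is at least its mean, which is $(1-k_1(y))/(1-r)$. Therefore
\begin{equation}\label{eq:row}
\nu_r(k_\beta(y),1-k_1(y))\le B\quad\text{for all }y\in\supp W .
\end{equation}

Now take any sequence of data with $p\to0$, and pass to a subsequence on which $r\to r_0$. If $r_0=0$, then $\Omega\to0$, so assume $r_0>0$. Some $y$ has $k_1(y)\le p$. For this $y$, \eqref{eq:row} gives $(1-p)(1-r)^{-t}\le B$. Hence $r_0\le r^*$.

Let $S=\{y:k_1(y)>\sqrt p\}$, so that $W(S)\le\sqrt p$. Write $\varphi_i=\varphi_i(r_0)$. We claim that, uniformly in $y$,
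\begin{equation}\label{eq:two}
k_\beta(y)\le
\begin{cases}
\varphi_1+o(1),&y\in S,\\
\varphi_0+o(1),&y\notin S.
\end{cases}
\end{equation}
Indeed, $k_\beta$ is bounded and $1-k_1\ge(1-k_\beta)_+$. By \eqref{eq:row} and continuity, every limit point $k$ of $k_\beta(y)$, for any choice of $y$ along the sequence, satisfies $\nu_{r_0}(k,(1-k)_+)\le B$. If the points $y$ lie outside $S$, then $k_1(y)\to0$, and so $\nu_{r_0}(k,1)\le B$. This proves \eqref{eq:two}.

\emph{Case $\beta<\alpha$.} Monotonicity of R\'enyi divergence gives $\sum_yQw^\beta\le e^{(\beta-1)L}$. H\"older's inequality under $W$ gives
\[
\sum_{y\in S}Qw^\beta\le W(S)^{1-\frac{\beta-1}{\alpha-1}}\,e^{(\beta-1)L}\to0 .
\]
By \eqref{eq:omega} and \eqref{eq:two}, $\limsup\Omega\le e^{tL}\varphi_0\le e^{tL}(B-1)$.

In the other two cases $\alpha<\infty$. Let $u=\sum_{y\notin S}Qw^\alpha$. Jensen's inequality gives $u\ge(1-W(S))^\alpha=1-o(1)$, and we have $\sum_{y\in S}Qw^\alpha\le A^\alpha-u$.

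\emph{Case $\beta=\alpha$.} By \eqref{eq:omega}, \eqref{eq:two} and $\varphi_0\le\varphi_1$,
\begin{align*}
\Omega^\alpha&\le u\varphi_0^\alpha+(A^\alpha-u)\varphi_1^\alpha+o(1)\\
&\le\varphi_0^\alpha+(A^\alpha-1)\varphi_1^\alpha+o(1).
\end{align*}

\emph{Case $\beta>\alpha$.} Interpolation of norms gives $k_\alpha\le k_1^{1-s/t}k_\beta^{s/t}$. Hence $k_\alpha\to0$ uniformly outside $S$, while $k_\alpha\le\min\{k_\beta,k_\beta^{s/t}\}$ on $S$. So
\[
\limsup\Omega\le(A^\alpha-1)^{1/\alpha}\min\{\varphi_1,\varphi_1^{s/t}\}.
\]
In every case $\limsup\Omega\le\Gamma$.
\end{proof}

We return to the admissible system. Let $c=\min\{s,t\}$ and $\tau=\theta^{c/s}$, and apply Lemma~\ref{lem:rare} for each $x$. Its quantities $p$ and $\Omega$ are $\E[\tau|X=x]$ and $\E[\tau\lambda_\gamma|X=x]$. Since $\Omega\le AB$, \eqref{eq:key} shows that $g\to0$ as $v\to0$, uniformly over admissible systems. Hence $\bar p\triangleq\E\tau\le g^{c/s}\to0$. By Markov's inequality,
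\[
\E[\tau\lambda_\gamma]\le\Omega^*(\sqrt{\bar p})+AB\sqrt{\bar p}\le\Gamma+o(1).
\]
Substituting in \eqref{eq:key} gives $g^{s+c}\le v^c(\Gamma+o(1))^s$. For $\beta\ge\alpha$, this reads $g^2\le(\Gamma+o(1))v$. For $\beta<\alpha$, it is the bound in (a), because $\Gamma^s=A^t(B-1)^s$.

\subsection{Lower Bounds}

We apply Lemma~\ref{lem:build} along sequences with $q\to0$, choosing $d$ so large that $V_\alpha(U|Z)\sim pq^s$. In each sequence below, $pq^s\to0$ and the ratio of consecutive values tends to one. Since $G$ is nondecreasing, an asymptotic lower bound along the sequence extends to all $v\to0$.

\emph{Case (a).} Fix a rational $\mu\in[e^{-L},1]$. For large integers $N$, take $m=1$, $\delta_0=f_0=0$, $f_1=1/(\mu N)$ and $\delta_1=p=(B-1)f_1^t$. The system is admissible, because $1-p+pf_1^{-t}\le B$. Moreover,
\[
pq^s=\mu^sp^{1+s/t}(B-1)^{-s/t}.
\]
Solving for $p$ and letting $\mu$ approach $e^{-L}$ gives the claim.

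\emph{Cases (b) and (c).} Fix $r\in(0,r^*]$, and write $\varphi_i=\varphi_i(r)$ and $A_1=(A^\alpha-1)^{1/\alpha}>0$. Let $\mu\to0$ through the reciprocals of the integers, and set $m=A_1\mu^s$. Since $s<1$, eventually $\mu<m<1$. Then
\[
(1-m)^\alpha(1-\mu)^{1-\alpha}+m^\alpha\mu^{1-\alpha}\le1+A_1^\alpha=A^\alpha,
\]
so the right side of \eqref{eq:b1} is at most $L$.

Set $\delta_1=\min\{1,\varphi_1\}$, and fix a rational $f_1\in[(\delta_1/\varphi_1)^{1/t},1]$. The term $i=1$ in \eqref{eq:b2} is at most $\nu_r(\varphi_1,(1-\varphi_1)_+)\le B$. Put $c_1=A_1\delta_1f_1^{-s}$, so that $m\delta_1=c_1(\mu f_1)^s$. As $f_1$ approaches its lower limit, $c_1$ approaches $A_1\min\{\varphi_1,\varphi_1^{s/t}\}$.

In case (c), take $\delta_0=f_0=0$. The term $i=0$ in \eqref{eq:b2} is $\nu_r(0,1)\le B$, and $p/q^s=c_1$.

In case (b), fix a rational $\eta\ge0$, and take $f_0=\eta\mu f_1$ and $\delta_0=\varphi_0f_0^s$. Both are at most one for small $\mu$. The term $i=0$ in \eqref{eq:b2} is at most $\nu_r(\varphi_0,1)\le B$, and
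\[
\frac p{q^s}\to\frac{c_1+\varphi_0\eta^s}{(1+\eta)^s}.
\]
As $\eta$ approaches $(\varphi_0/c_1)^\alpha$, this limit approaches $(c_1^\alpha+\varphi_0^\alpha)^{1/\alpha}$.

In both cases the systems are admissible, and
\[
\frac{V_\alpha(U|Y,Z)^2}{V_\alpha(U|Z)}\ge(1-o(1))\,\frac p{q^s}.
\]
Taking the supremum over $f_1$ and $r$ gives $\liminf_{v\to0}G(v)^2/v\ge\Gamma$.\hfill$\square$

\end{document}
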